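# Reproducing the Full-Data Gibbs Sampler with a "Divide-and-Conquer" Strategy: A Bounded Number of Communication Rounds for Regular IRT Models from a Warm Start

Claude

*Autonomous unpublished manuscript*

Divide-and-conquer methods for item response theory (IRT) accept an approximate posterior in return for not communicating at every sweep. This study asks whether a subset chain can instead be corrected into the full-data chain itself. The proposed algorithm drafts the whole path of the item parameters on one machine, replays it on all subsets with fixed random seeds, and redrafts. It always stops, and it returns exactly the path of the full-data Pólya-Gamma Gibbs sampler, abilities included. To bound its cost, we assume a correctly specified two-parameter logistic model (unidimensional or multidimensional) with a fixed number of items, positive free discriminations and nonsingular Fisher information, and a starting value near the truth. With probability tending to one, any number of sweeps polynomial in the sample size $n$ then takes a bounded number of communication rounds. The usual powered subset sampler serves as the draft when there are at most $n^{1/2-c}$ equal subsets, for some $c>0$. A linear draft allows any number of subsets if the starting error is polynomially small. The round bounds are asymptotic.

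**Key words:** item response theory, divide-and-conquer strategy, Pólya-Gamma Gibbs sampler, communication complexity, coupling.

---

Bayesian calibration of a large assessment spends nearly all of its time on examinee-level variables. These can be updated on separate machines, but the item parameters depend on every examinee. Running $T$ Gibbs sweeps in the standard way therefore takes $T$ rounds of communication.

One response is to change the target. Consensus Monte Carlo (Scott et al., 2016) and the Wasserstein posterior (Srivastava et al., 2018) sample on each subset and merge once. Xu et al. (2024) brought this approach to IRT with their LS-WASP algorithm. They run a Pólya-Gamma (PG) Gibbs sampler on each of $K$ subsets of size $s=n/K$ and multiply the subset's sufficient statistics by $K$ in the item updates. Assuming a common location-scatter family and $K=o(\sqrt n)$, they state a squared Wasserstein error of $O_p(s^{-2}+n^{-3/2})$. The approximation can be visible: in their Table 3, the reported standard deviation of $a_1$ rises from 0.0206 at $K=1$ to 0.0638 at $K=20$.

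A second response keeps the target and reduces waiting. Asynchronous data augmentation (Zhou et al., 2021) does this, but still exchanges messages at every iteration.

A third response computes many steps of one chain at once. Angelino et al. (2014) use subsets of the data to predict Metropolis decisions, and Zoltowski et al. (2025) apply Newton iterations to whole trajectories. The closest exact guarantees that we know of use fixed seeds and fixed-point iteration. Liu and Yin (2021) simulate $T$ sweeps of single-site dynamics on $n$ sites in $O(T+\log n)$ rounds. Grazzi and Zanella (2025) simulate $T$ random-walk Metropolis steps in dimension $p$ in about $T/\sqrt p$ rounds. Both treat high-dimensional targets without large-sample structure, and both bounds are linear in the length of the run.

Our question comes from a feature of the sampler of Xu et al. Their subset chain is the full-data recursion with one input, the average sufficient statistic, replaced by a subset average. *How many rounds does it take to remove the effect of this replacement exactly, over the entire run?*

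We show that a bounded number suffices for any polynomial $T$, under the regularity and warm-start conditions of Section 3. Each round costs a machine about as many examinee updates as its LS-WASP chain. With a bounded number of subsets, seven rounds reproduce $n$ sweeps with probability tending to one. Because the output is the full-data chain, it needs no normal or location-scatter approximation.

Several ingredients are borrowed. The correction has the form of the parareal iteration (Lions et al., 2001) and of surrogate-likelihood corrections (Shamir et al., 2014; Jordan et al., 2019). Our normal generator combines ideas of Wilson (2000) and Ioffe (2010). Viewing Gibbs updates as projections is classical (Amit, 1991), as is their large-sample link with EM (Sahu & Roberts, 1999). What is new is the bound on the number of rounds. Its proof shows that drafting errors die out locally in time and become polynomially rarer in each round.

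Section 1 describes the models, Section 2 the algorithm and Section 3 the theory. Section 4 discusses limitations, and the Supplement contains the proofs.

## 1. Models

### 1.1. Unidimensional and Multidimensional Two-Parameter Logistic Models

Examinee $i$ has ability $\theta_i\sim N(0,I_Q)$ and conditionally independent responses $y_i=(y_{i1},\dots,y_{iJ})$, with

$$\Pr(y_{ij}=1\mid\theta_i)=\frac{e^{\psi_{ij}}}{1+e^{\psi_{ij}}}.$$

In the 2PL model, $Q=1$ and $\psi_{ij}=a_j(\theta_i-b_j)$. In the M2PL model, $\psi_{ij}=a_j^\top\theta_i-b_j$, and some item parameters are fixed for identification.

The free item parameters form $\eta\in\mathbb R^p$. They have independent normal priors, truncated to $(0,\infty)$ for the discriminations. The true value is $\eta^*$, and its free discriminations are positive. Both $J$ and $Q$ are fixed.

### 1.2. The Pólya-Gamma Gibbs Sampler

Put $\kappa_j=y_j-1/2$ and $z=(\omega,\theta)$. The augmentation of Polson et al. (2013) gives one examinee the density

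$$f_\eta(y,z)\propto e^{-|\theta|^2/2}\prod_{j}e^{\kappa_j\psi_j-\omega_j\psi_j^2/2}f_{PG(1,0)}(\omega_j).$$

Thus $\log f_\eta=\nu(\eta)^\top h(y,z)$ plus a term free of $\eta$. Here $h$ lists $\kappa_j,\kappa_j\theta,\omega_j,\omega_j\theta,\omega_j\theta\theta^\top$ for all $j$, and $\nu$ is a polynomial map.

A sweep (Jiang & Templin, 2019) first draws $\omega_{ij}\sim PG(1,\psi_{ij})$, and then each $\theta_i$ from its normal full conditional. It then forms $S=n^{-1}\sum_ih(y_i,z_i)$ and updates the coordinates of $\eta$ in a fixed order.

As a function of $\eta_k$, the quantity $\nu(\eta)^\top S$ equals $\beta_{1k}\eta_k-\beta_{2k}\eta_k^2/2$ plus a constant. Each item update is therefore normal or truncated normal. Every attainable $S$ has $\beta_{2k}\ge0$. For other inputs we replace $\beta_{2k}$ by its positive part.

## 2. The Draft-and-Replay Algorithm

### 2.1. Preliminaries

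We need generators whose output, for a fixed seed, usually stays the same when the parameters move slightly. Write $\lfloor v\rfloor_{\lambda,u}$ for the largest point of $\lambda(\mathbb Z+u)$ not exceeding $v$.

**Definition 1.** (Locally constant generators)

(a) Take independent $\chi\sim\chi_5$, $\Gamma\sim\mathrm{Gamma}(2,\text{rate }3)$ and uniforms $u_1,u_2$ on $(0,1)$. Set
$$W=\exp\lfloor\log(\sigma\chi)\rfloor_{\Gamma,u_1},\qquad \mathsf N(m,\sigma)=\lfloor m+W\rfloor_{2W,u_2}.$$

(b) Take independent $\omega^{(k)}\sim PG(1,0)$ and $E^{(k)}\sim\mathrm{Exp}(1)$ for $k\ge1$. Let $\mathsf{PG}(\psi)$ be the first $\omega^{(k)}$ with $E^{(k)}\ge\omega^{(k)}\psi^2/2$.

**Lemma 1.**

*(a) We have $\mathsf N(m,\sigma)\sim N(m,\sigma^2)$ and $|\mathsf N(m,\sigma)-m|\le\sigma\chi$. Let $\log\sigma$ range over an interval of length $\Delta_2$ containing $\log\sigma_0$, and let $m$ range over an interval of length $\Delta_1\sigma_0$. The output is nonconstant with probability at most $\Delta_1+3\Delta_2$. This probability is bounded away from one when $\Delta_1,\Delta_2$ are bounded.*

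*(b) We have $\mathsf{PG}(\psi)\sim PG(1,\psi)$, and the mean number of proposals is $\cosh(\psi/2)$. If $|\psi|$ ranges over an interval of length $\Delta$, the output is nonconstant with probability at most $\Delta/2$. The variable $\bar\omega=\sup_\psi\mathsf{PG}(\psi)$ satisfies $\mathbb Ee^{\bar\omega}<\infty$.*

Every draw in the sweep uses these generators with its own seed. An ability vector is generated one coordinate at a time, each given the preceding ones. If a discrimination comes out nonpositive, it is replaced by an independent inverse-CDF draw from the truncated law.

The examinee update is then a map $F(y,z,\eta,U)$, and the item update is a map $G_n(\eta,S,\xi)$. The seeds $U$ and $\xi$ are independent of the data.

### 2.2. Implementation within the IRT Framework

**Stage 1: Partitioning and Seeding.** Split the examinees into $K$ subsets without reference to the responses. Subset 1 has size $s$ and is held by a coordinator. Fix independent seeds $U_{i,t}$ and $\xi_t$, a starting value $\eta_0$ computed from the data, and $\ell=\lceil\log^2n\rceil$.

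A *path* is a sequence $x=(x_t)_{t\le T}$ with $x_t=\eta_0$ for $t\le0$. To *replay* it, set $z_{i,-\ell}=z^0$ (zero, for the IRT models) and compute

$$z_{i,t}=F(y_i,z_{i,t-1},x_{t-1},U_{i,t}),\qquad S_t[x]=\frac1n\sum_{i=1}^nh(y_i,z_{i,t}).\tag{1}$$

The steps up to time 0 warm up the latent variables at $\eta_0$. The full-data Gibbs path $\eta^\circ$ is the unique solution of

$$\eta^\circ_t=G_n(\eta^\circ_{t-1},S_t[\eta^\circ],\xi_t),\qquad1\le t\le T.\tag{2}$$

**Stage 2: Drafting.** The coordinator uses a predictor $\tilde S_t[x]$ that depends on $x$ only through times before $t$. We consider two.

The *subset predictor* is the average in (1) taken over subset 1.

The *linear predictor* is
$$\tilde S_t[x]=S_1[x^0]+\sum_{u=1}^{\ell}\hat M_u(x_{t-u}-\eta_0),$$
where column $k$ of $\hat M_u$ is $n^{1/3}(S_{u+1}[x^k]-S_{u+1}[x^0])$. Here $x^0$ is the constant path, and $x^k$ adds $n^{-1/3}$ to its $k$th coordinate at time 1 only. These $p+1$ short replays take one preliminary round.

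**Stage 3: Replaying and Correcting.** All machines replay the draft. The observed prediction errors become offsets for the next draft.

> **Algorithm 1.** Draft-and-replay Gibbs sampling
>
> 1. **Input:** the subsets, seeds, $\eta_0$ and a predictor. Set $o_t=0$ for all $t$.
> 2. **Do** for $r=1,2,\dots$:
>    - For $t=1,\dots,T$, the coordinator computes $\eta^{(r)}_t=G_n(\eta^{(r)}_{t-1},\tilde S_t[\eta^{(r)}]+o_t,\xi_t)$.
>    - It broadcasts $\eta^{(r)}$. Each machine replays it and returns its contributions to $S_1[\eta^{(r)}],\dots,S_T[\eta^{(r)}]$.
>    - If $\eta^{(r)}$ satisfies (2), stop. Otherwise set $o_t=S_t[\eta^{(r)}]-\tilde S_t[\eta^{(r)}]$ for all $t$.
> 3. **Return:** the last draft and the latent draws from its replay.

*Remark 1.* With the subset predictor, the first draft is the Stage 2 chain of Xu et al. (2024) on subset 1, apart from the warm-up.

*Remark 2.* In one round, a machine updates each of its examinees $T+\ell$ times and exchanges $O(T)$ numbers. The draft costs one such pass over subset 1, or $O(\ell T)$ operations with the linear predictor. On paths near $\eta^*$, an examinee update has bounded expected cost (Section S3). Arithmetic is taken to be exact.

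## 3. Theoretical Properties

Theorems 1 and 2 apply to any sampler of the form (1)–(2) with i.i.d. data, whatever the sample space. Proposition 1 verifies the conditions for the IRT models.

### 3.1. Assumptions

Let $\mathcal N$ be a closed ball about $\eta^*$, and let $C<\infty$ and $\rho\in(0,1)$ be constants. The *window* of $x$ at time $t$ is $x^{[t]}=(x_{t-1},\dots,x_{t-\ell})$. The distance between two windows is the largest distance between corresponding entries.

**Assumption 1.** (Regeneration) There is an event of positive probability, determined by two consecutive examinee seeds, on which the state after those two updates does not depend on the state before them. The same event works for all $y$ and all parameters in $\mathcal N$.

**Assumption 2.** (Local constancy) There is a function $V$ with $V(y,z^0)\le C$ such that, for all $y$, $z$, $x\in\mathcal N$ and $\delta>0$,
$$\Pr\{F(y,z,\cdot,U)\text{ is nonconstant on }B(x,\delta)\cap\mathcal N\}\le\delta V(y,z).$$
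Moreover, $(|h|+V)(y,F(y,z,x,U))\le\bar V(y,U)$ for all $z$ and $x\in\mathcal N$, where $\bar V$ has all moments finite.

**Assumption 3.** (Item update) There is a $C^2$ map $\Psi$ on a closed ball about a point $(\eta^*,S^*)$, with $\Psi(\eta^*,S^*)=\eta^*$. There is also a variable $\zeta=\zeta(\xi)$ with all moments finite. For large $n$ and all $v,v'$ in the ball:

(a) $|G_n(v,\xi)-\Psi(v)|\le\zeta/\sqrt n$ whenever $\zeta\le n^{1/4}$.

(b) If $|v-v'|\le w/\sqrt n$, then $\Pr\{G_n(v,\xi)\ne G_n(v',\xi)\}\le C(w+1/n)$. For each fixed $w$, this probability is bounded away from one, uniformly in $v$, $v'$ and large $n$.

**Assumption 4.** (Stable population recursion) For $\bar x\in\mathcal N^\ell$, let $\mu(\bar x)$ be the mean of $h$ after $\ell$ updates from $z^0$ with parameters $\bar x_\ell,\dots,\bar x_1$, in that order. The map $\mu$ is $C^1$, and $|\mu(\eta^*,\dots,\eta^*)-S^*|\le C\rho^\ell$. There are fixed matrices $M_u$ with $|M_u|\le C\rho^u$ such that
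$$|\partial_u\mu(\bar x)-M_u|\le C(\delta\rho^u+\rho^\ell)$$
whenever all entries of $\bar x$ lie within $\delta$ of $\eta^*$. Finally, put $A_u=\Psi_SM_u+\mathbf 1_{\{u=1\}}\Psi_\eta$, with derivatives taken at $(\eta^*,S^*)$. Then
$$\det\Big(I-\sum_{u\ge1}A_u\lambda^{-u}\Big)\ne0\qquad\text{for }|\lambda|\ge1.\tag{3}$$

**Assumption 5.** (Predictor and starting value) For some $\gamma_*\in(0,1/4]$, one of the following holds.

(S) The subset predictor is used and $s\ge n^{1/2+2\gamma_*}$. We set $\mathcal E_0=\{|\eta_0-\eta^*|\le\delta_*\}$, where $\delta_*>0$ is a sufficiently small constant depending on the model.

(L) The linear predictor is used, with any partition. We set $\mathcal E_0=\{|\eta_0-\eta^*|\le n^{-\gamma_*}\}$.

For equal subsets, (S) says that $K\le n^{1/2-2\gamma_*}$. This is the range considered by Xu et al., up to an arbitrarily small power of $n$. In (L), a root-$m$-consistent estimate from $m=n^{3\gamma_*}$ examinees gives $\Pr(\mathcal E_0)\to1$.

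Let $\mathbf p_\eta$ be the vector of response-pattern probabilities, and let $\mathcal I$ be its Fisher information at $\eta^*$. Call $\eta^*$ *separated* if $\mathbf p_{\eta_k}\to\mathbf p_{\eta^*}$ implies $\eta_k\to\eta^*$.

**Proposition 1.** *For the correctly specified 2PL and M2PL models, the sampler of Section 2.1 satisfies Assumptions 1–4 whenever $\mathcal I$ is nonsingular. In the 2PL model with $J\ge3$, $\mathcal I$ is always nonsingular and $\eta^*$ is always separated.*

### 3.2. Exactness and the Number of Rounds

Let $R$ be the round in which Algorithm 1 stops.

**Theorem 1.** *For every data set, starting value and predictor, $R\le T+1$. The output is $\eta^\circ$, together with the latent draws of the full-data sampler.*

Correctness therefore does not depend on the assumptions. They are needed only for speed.

**Theorem 2.** *Suppose Assumptions 1–5 hold and $T\le n^\alpha$ for a fixed $\alpha$. For every $\gamma\in(0,\gamma_*)$ and every integer $r\ge1$, there is a constant $C$ such that, for all large $n$,*
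$$\Pr(\{R>r\}\cap\mathcal E_0)\le C\,T\,n^{1/2-\gamma r}.\tag{4}$$
*In particular, if $\Pr(\mathcal E_0)\to1$, then $R\le\lfloor(\alpha+1/2)/\gamma_*\rfloor+1$ with probability tending to one.*

When $K$ is bounded and the subsets are equal, (S) holds for every $\gamma_*<1/4$. Seven rounds then suffice for $T=n$, and three suffice for $T=n^{o(1)}$. Under (L) with $\gamma_*=1/4$, the same counts hold for every $K$, after the preliminary round.

The mechanism is as follows. Moving a draft by $\Delta$ changes the latent draws of roughly a fraction $\Delta$ of the examinees. Subset 1 predicts the resulting change in $S_t$ with error about $\sqrt{\Delta/s}$. At $\Delta=n^{-1/2}$, this error is smaller than the conditional standard deviation $n^{-1/2}$ when $K=o(\sqrt n)$. The item generator then usually returns the correct value exactly.

A long draft still contains mistakes. However, each mistake ends within $O(\log^4n)$ sweeps, and a new one can start only just after a mistake in the previous draft.

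### 3.3. Error Relative to the Full Posterior

Let $\pi_n$ be the joint posterior of the item parameters and all latent variables. Let $X^{(r)}_t$ consist of $\eta^{(r)}_t$ and the latent draws at time $t$ of its replay. If the algorithm has already stopped, we use its output.

**Theorem 3.** *Consider a correctly specified 2PL or M2PL model with $\mathcal I$ nonsingular and $\eta^*$ separated. Suppose Assumption 5 holds and $3\ell^2\le t\le T\le n^\alpha$. For fixed $\gamma\in(0,\gamma_*)$ and $r$, and all large $n$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E_0}\,d_{TV}\big(\mathcal L(X^{(r)}_t\mid y_1,\dots,y_n),\pi_n\big)\Big]\le C\,T\,n^{1/2-\gamma r}.$$

A fixed number of rounds thus gives any prescribed polynomial accuracy in total variation, jointly for the items and all $n$ abilities.

## 4. Discussion

For regular IRT models and a warm start, the powered subset chain is an accurate enough draft to recover the full-data chain in boundedly many rounds. The resulting draws are those of an ordinary Gibbs sampler, so the usual diagnostics apply to them.

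The results have several limitations. First, the constants may be large. The coalescence probability obtained in Lemma S3 can be exponentially small in the number of item parameters. We report no simulations and claim no speed-up at any particular sample size. Second, the round bound needs a starting value near $\eta^*$ and does not cover a free discrimination equal to zero. Third, $J$ is fixed. For a very short test one could simply collect the $2^J$ pattern counts, although neither the algorithm nor Theorem 2 relies on such a reduction. Finally, we do not know whether the dependence on $T$ in (4) is optimal.

## References

Amit, Y. (1991). On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. *Journal of Multivariate Analysis, 38*, 82–99.

Angelino, E., Kohler, E., Waterland, A., Seltzer, M., & Adams, R. P. (2014). Accelerating MCMC via parallel predictive prefetching. arXiv:1403.7265.

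Choi, H. M., & Hobert, J. P. (2013). The Pólya-Gamma Gibbs sampler for Bayesian logistic regression is uniformly ergodic. *Electronic Journal of Statistics, 7*, 2054–2064.

Grazzi, S., & Zanella, G. (2025). Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762.

Ioffe, S. (2010). Improved consistent sampling, weighted minhash and L1 sketching. *IEEE International Conference on Data Mining*.

Jiang, Z., & Templin, J. (2019). Gibbs samplers for logistic item response models via the Pólya-Gamma distribution. *Psychometrika, 84*, 358–374.

Jordan, M. I., Lee, J. D., & Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association, 114*, 668–681.

Lions, J.-L., Maday, Y., & Turinici, G. (2001). Résolution d'EDP par un schéma en temps "pararéel". *Comptes Rendus de l'Académie des Sciences, Série I, 332*, 661–668.

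Liu, H., & Yin, Y. (2021). Simple parallel algorithms for single-site dynamics. arXiv:2111.04044.

Polson, N. G., Scott, J. G., & Windle, J. (2013). Bayesian inference for logistic models using Pólya-Gamma latent variables. *Journal of the American Statistical Association, 108*, 1339–1349.

Sahu, S. K., & Roberts, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Statistics and Computing, 9*, 55–64.

Scott, S. L., Blocker, A. W., Bonassi, F. V., Chipman, H. A., George, E. I., & McCulloch, R. E. (2016). Bayes and big data: The consensus Monte Carlo algorithm. *International Journal of Management Science and Engineering Management, 11*, 78–88.

Shamir, O., Srebro, N., & Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *International Conference on Machine Learning*.

Srivastava, S., Li, C., & Dunson, D. B. (2018). Scalable Bayes via barycenter in Wasserstein space. *Journal of Machine Learning Research, 19*, 312–346.

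Wilson, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). *Fields Institute Communications, 26*.

Xu, S., Lu, J., Zhang, J., Wang, C., & Xu, G. (2024). Optimizing large-scale educational assessment with a "divide-and-conquer" strategy: Fast and efficient distributed Bayesian inference in IRT models. *Psychometrika, 89*, 1119–1147.

Zhou, J., Khare, K., & Srivastava, S. (2021). Asynchronous and distributed data augmentation for massive data settings. arXiv:2109.08969.

Zoltowski, D. M., et al. (2025). Parallelizing MCMC across the sequence length. arXiv:2508.18413.

---

# Supplement

Constants may change from line to line, and $n$ is large. An event has *overwhelming probability* if its complement has probability $O(n^{-D})$ for every $D$.

## S1. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* (a) For uniform $u$, the point $\lfloor v\rfloor_{\lambda,u}$ is uniform on $(v-\lambda,v]$. The product of $\Gamma$ and an independent uniform is exponential with rate 3. Hence $W$ has the law of $\sigma\chi u^{1/3}$, with $u$ uniform and independent of $\chi$. Since $u^{2/3}\sim\mathrm{Beta}(3/2,1)$, we get $W\sim\sigma\chi_3$.

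Given $W$, the output is uniform on $(m-W,m+W]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so the output is $N(m,\sigma^2)$. Also $W\le\sigma\chi$.

The first rounding is nonconstant with probability at most $\Delta_2\mathbb E\Gamma^{-1}=3\Delta_2$. With $W$ evaluated at $\sigma_0$, the second is nonconstant with probability at most $\Delta_1\mathbb E\chi_3^{-1}/2\le\Delta_1$.

For the last claim, restrict $\Gamma$ to a bounded interval above $2\Delta_2$, and restrict $\chi$ to $\chi\ge\Delta_1e^\Gamma$. Each rounding is then constant with conditional probability at least $1/2$.

(b) The law $PG(1,\psi)$ is the tilt of $PG(1,0)$ by $e^{-\omega\psi^2/2}$, with normalizing constant $1/\cosh(\psi/2)$ (Polson et al., 2013). This gives the law of the output and the number of proposals. The proposal accepted at $\psi=c\ge0$ is also accepted at $c+\Delta$ with probability $\cosh(c/2)/\cosh((c+\Delta)/2)\ge1-\Delta/2$.

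Every possible output occurs at a record of the ratios $E^{(k)}/\omega^{(k)}$. Summing over records gives, for integers $a\ge2$,
$$\mathbb E\bar\omega^a\le\int_0^\infty\frac{\mathbb E_0[\omega^{a+1}e^{-\lambda\omega}]}{\mathbb E_0e^{-\lambda\omega}}\,d\lambda=\int_0^\infty\mathbb E_\psi[\omega^{a+1}]\,\psi\,d\psi,$$
where $\mathbb E_\psi$ refers to $PG(1,\psi)$.

That law is a positively weighted sum of standard exponentials, with mean $\tanh(\psi/2)/(2\psi)\le\min\{1/4,1/(2\psi)\}$. By Minkowski's inequality, $\mathbb E_\psi\omega^{a+1}$ is at most $(a+1)!$ times the $(a+1)$th power of this mean. Hence $\mathbb E\bar\omega^a\le2(a+1)!\,4^{-a}$, and $\mathbb Ee^{\bar\omega}<\infty$. ∎

*Proof of Theorem 1.* Since (2) has a unique solution, the algorithm stops exactly when $\eta^{(r)}=\eta^\circ$.

Suppose $\eta^{(r)}$ agrees with $\eta^\circ$ through time $t-1$, and let $u\le t$. If $\eta^{(r+1)}$ agrees with $\eta^\circ$ through time $u-1$, then its statistic at time $u$ is
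$$\tilde S_u[\eta^{(r+1)}]+S_u[\eta^{(r)}]-\tilde S_u[\eta^{(r)}]=S_u[\eta^\circ].$$
By induction on $u$, $\eta^{(r+1)}$ agrees with $\eta^\circ$ through time $t$. The first draft agrees through time 0, so $R\le T+1$. ∎

## S2. Proof of Theorem 2

Fix $0<\epsilon<(\gamma_*-\gamma)/3$. Constants may depend on the fixed number of rounds.

### S2.1. Concentration and Stability

**Lemma S1.** *With overwhelming probability over the data and examinee seeds, the following hold for all $1\le t\le T+\ell$.*

*(i) If the window $x^{[t]}$ lies in $\mathcal N^\ell$, each $z_{i,t}$ is determined by that window, whatever the state at time $t-\ell$.*

*(ii) For the full sample or subset 1, of size $n'$, let $e_t(\bar x)$ be the average of $h$ at time $t$ minus $\mu(\bar x)$. For all $\bar x,\bar x'\in\mathcal N^\ell$ at distance $\Delta$,*
$$|e_t(\bar x)|\le\frac{n^\epsilon}{\sqrt{n'}},\qquad|e_t(\bar x)-e_t(\bar x')|\le n^\epsilon\Big(\sqrt{\frac\Delta{n'}}+\frac1{n'}\Big).$$

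*Proof.* A window contains $\lfloor\ell/2\rfloor$ disjoint pairs of seeds. Assumption 1 and a union bound give (i). We may therefore start every examinee from $z^0$ at time $t-\ell$, which makes the summands i.i.d. functions of $\bar x$.

Set a summand to zero if $\bar V>n^{\epsilon/2}$ at its last update. With overwhelming probability this affects no examinee. It changes the mean by $O(n^{-D})$ for every $D$, uniformly in $\bar x$.

Follow the chain driven by $\bar x$ until the first update that is nonconstant on a $\delta$-ball. By Assumption 2, a summand is nonconstant on the $\delta$-ball about $\bar x$ with probability at most $C\ell\delta$. The difference of its values at two windows at distance $\Delta$ therefore has variance at most $Cn^\epsilon\ell\Delta$.

Take a $1/n$-net of $\mathcal N^\ell$ with $\exp\{O(\log^3n)\}$ points. Apply Bernstein's inequality, with failure probability $O(e^{-\ell^2})$, at every net point and every pair of net points. The errors are at most $Cn^{\epsilon/2}\ell/\sqrt{n'}$, and their differences are at most
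$$Cn^{\epsilon/2}\big(\sqrt{\ell^3\Delta/n'}+\ell^2/n'\big).$$

The number of summands that are nonconstant on a given $1/n$-ball is binomial with mean at most $C\ell$. It is at most $C\ell^2$, except with probability $e^{-\ell^2}$. Moving to the nearest net point thus changes $e_t$ by at most $Cn^{\epsilon/2}\ell^2/n'$. Since $\ell^2\ge\log^4n$, a union bound proves (ii). ∎

Put $\Phi(\bar x)=\Psi(\bar x_1,\mu(\bar x))$. The *forcing* of a sequence $x$ is $f_t=x_t-\Phi(x^{[t]})$.

**Lemma S2.** *There are $\delta_0>0$ and $\rho_1\in(\rho,1)$ with the following property. If $x,x'$ lie in $B(\eta^*,\delta_0)$ at all times $u$ with $t_0-\ell<u<t$, where $t>t_0$, and have forcings $f,f'$, then*
$$|x_t-x'_t|\le C\rho_1^{t-t_0}\max_{t_0-\ell<u\le t_0}|x_u-x'_u|+C\sum_{u=t_0+1}^t\rho_1^{t-u}|f_u-f'_u|.$$

*Proof.* Let $w_t=x_t-x_t'$ for $t>t_0$, and $w_t=0$ otherwise. By Assumption 4 and the mean value theorem,
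$$w_t=\sum_{u\ge1}(A_u+A'_{t,u})w_{t-u}+k_t,\qquad|A'_{t,u}|\le b_u.$$
Here $b_u=C(\delta_0\rho^u+\rho^\ell)$ for $u\le\ell$, and $b_u=C\rho^u$ for $u>\ell$. Also, $|k_t|$ is at most $|f_t-f'_t|$ plus $C\rho^{t-t_0}$ times the maximum in the statement.

By (3), the function $(I-\sum_uA_u\lambda^u)^{-1}=\sum_uB_u\lambda^u$ is analytic on a disc of radius greater than one. Choose $\rho_1\in(\rho,1)$ with $\sum_u|B_u|\rho_1^{-u}<\infty$. In convolution notation,
$$|w|\le|B|*|k|+|B|*b*|w|.$$

We have $\sum_ub_u\rho_1^{-u}\le C\{\delta_0+(\rho/\rho_1)^\ell\}$. For small $\delta_0$, the kernel $|B|*b$ therefore has norm at most $1/2$ in the convolution algebra with weights $\rho_1^{-u}$. Iterating gives $|w_t|\le C\sum_{u\le t}\rho_1^{t-u}|k_u|$, which proves the claim. ∎

We take $\delta_0$ small enough that all inputs below lie in the ball of Assumption 3.

### S2.2. The Drafts Approach the Full-Data Path

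Condition on data and examinee seeds for which $\mathcal E_0$ and the conclusions of Lemma S1 hold. From now on, $e_t$ refers to the full sample. Put $\tilde e_t=\tilde S_t-S_t$ and $q=n^{2\epsilon-\gamma_*}$. Let $\delta_n=\delta_0$ in case (S), and $\delta_n=n^{\epsilon-\gamma_*}$ in case (L).

We claim that, for windows in $B(\eta^*,\delta_n)$ at distance $\Delta$,
$$|\tilde e_t(\bar x)|\le q^2,\qquad|\tilde e_t(\bar x)-\tilde e_t(\bar x')|\le q(\Delta+n^{-1/2}),\tag{S1}$$
and that $e_t$ satisfies the same bounds on all of $\mathcal N^\ell$.

For $n'\ge n^{1/2+2\gamma_*}$ we have
$$(n')^{-1/2}\le n^{-2\gamma_*},\qquad\sqrt{\Delta/n'}+1/n'\le2n^{-\gamma_*}(\Delta+n^{-1/2}).$$
With Lemma S1, this proves the claim for $e_t$ and for case (S).

In case (L), Lemma S1 and Assumption 4 give $|\hat M_u-M_u|\le C(n^{-\gamma_*}+n^{\epsilon-1/3})$. Hence $\tilde S_t-\mu$ has Lipschitz constant at most $C\ell\delta_n$ on these windows. It is at most $n^{\epsilon-1/2}$ at the constant window $\eta_0$. Subtracting $e_t$ gives (S1).

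Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, and let $\tau$ be the first $t$ with $\zeta_t:=\zeta(\xi_t)>n^\epsilon$. Then $\tau>T$ with overwhelming probability. All times below are at most $T$.

Continue the drafts for all $r$, ignoring the stopping rule. Each is adapted to $(\mathcal F_t)$ and satisfies
$$\eta^{(r)}_t=G_n(\eta^{(r)}_{t-1},S_t[\eta^{(r)}]+d^{(r)}_t,\xi_t),$$
where the *defects*
$$d^{(1)}_t=\tilde e_t[\eta^{(1)}],\qquad d^{(r)}_t=\tilde e_t[\eta^{(r)}]-\tilde e_t[\eta^{(r-1)}]\quad(r\ge2)\tag{S2}$$
are $\mathcal F_{t-1}$-measurable. The path $\eta^\circ$ has zero defect.

Suppose all these paths lie in $B(\eta^*,\delta_n)$ before some time $t<\tau$. By Assumption 3(a), their forcings up to time $t$ obey
$$|f_u|\le C(n^{\epsilon-1/2}+|d_u|)\le Cq^2.\tag{S3}$$
The constant sequence $\eta^*$ has forcing $O(\rho^\ell)$. Comparing with it through Lemma S2 puts each path within $C(|\eta_0-\eta^*|+q^2)\le\delta_n$ of $\eta^*$ at time $t$, provided $\delta_*$ is small. By induction, all the paths stay in $B(\eta^*,\delta_n)$ before $\tau$.

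Write $\Delta_r=\max_{t<\tau}|\eta^{(r)}_t-\eta^\circ_t|$ and $\|d^{(r)}\|=\max_{t\le\tau}|d^{(r)}_t|$. Lemma S2 and (S1)–(S3) give $\|d^{(1)}\|\le q^2$ and
$$\Delta_r\le C(n^{\epsilon-1/2}+\|d^{(r)}\|),\qquad\|d^{(r)}\|\le q(\Delta_r+\Delta_{r-1}+n^{-1/2})\quad(r\ge2).$$
Since $q\to0$, induction yields $\|d^{(r)}\|\le Cq(q^r+n^{\epsilon-1/2})$.

Put $r_0=\lceil1/\{2(\gamma_*-2\epsilon)\}\rceil$ and $q_1=n^{3\epsilon-\gamma_*}$. For $r\ge r_0$,
$$\Delta_r\le Cn^{\epsilon-1/2},\qquad\sqrt n\,\|d^{(r)}\|\le Cq_1.\tag{S4}$$

### S2.3. Disagreements End Quickly

**Lemma S3.** *Let $x,x'$ be adapted sequences driven by the seeds $\xi_t$ and lying in $B(\eta^*,\delta_0)$ before $\tau$. Suppose $x'$ has zero defect, and $x$ has predictable defects with $\sqrt n|d_t|\le Cq_1$ for $t\le\tau$. Suppose also that $|x_t-x'_t|\le Cn^{\epsilon-1/2}$ for $t_0-\ell<t<\tau$, where $t_0\ge0$. Then, for a constant $c>0$,*
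$$\Pr\big(\tau\le t_0+2\ell\ \text{ or }\ x_t=x'_t\text{ for all }t_0+\ell<t\le t_0+2\ell\ \big|\ \mathcal F_{t_0}\big)\ge c.$$

*Proof.* Let
$$Y_t=\sqrt n\sum_{u=0}^{\ell-1}\rho^u|x_{t-u}-x'_{t-u}|.$$
For $t_0<t\le\tau$, the bound (S1) for $e_t$ gives $\sqrt n\,|e_t(x^{[t]})-e_t(x'^{[t]})|\le Cq_1$. Since $|\partial_u\mu|\le C\rho^u$, the two inputs to $G_n$ at time $t$ differ by at most
$$C(Y_{t-1}+q_1)/\sqrt n.\tag{S5}$$

Next we compare the forcings. The map $(\eta,\mu,e)\mapsto\Psi(\eta,\mu+e)-\Psi(\eta,\mu)$ has derivative $O(|e|)$ in $(\eta,\mu)$ and $O(1)$ in $e$. With Assumption 3(a), this gives, for $t_0<t<\tau$,
$$\sqrt n\,|f_t-f'_t|\le2\zeta_t+Cq_1+Cn^{2\epsilon-1/2}\le2\zeta_t+1.$$

Put $t_1=t_0+\ell$. On $\{\tau>t_1\}$, Lemma S2 yields
$$Y_{t_1}\le1+C\sum_{u=t_0+1}^{t_1}\rho_1^{t_1-u}(2\zeta_u+1).$$
The right side is independent of $\mathcal F_{t_0}$ and has bounded mean. So there is a constant $\bar Y$ such that, with conditional probability at least $1/2$, either $\tau\le t_1$ or $Y_{t_1}\le\bar Y$.

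Suppose $Y_{t_1}\le\bar Y$, the sequences agree at times $t_1+1,\dots,t_1+k$, and $\tau>t_1+k$. Then $Y_{t_1+k}\le\rho^k\bar Y$. By (S5) and Assumption 3(b), they agree at the next time with conditional probability at least
$$\max\{c_1,\,1-C(\rho^k\bar Y+q_1)\}$$
for a constant $c_1>0$. Because $\ell q_1\to0$, the product of these bounds over $0\le k<\ell$ is bounded away from zero. ∎

Put $H=2\ell^2$ and apply the lemma to $\ell$ successive blocks of length $2\ell$. By (S4) and a union bound, the following holds with overwhelming probability for each fixed $r\ge r_0$:

> (∗) $\tau>T$, and every interval of $H$ times in $[1,T]$ contains $\ell$ consecutive times at which $\eta^{(r)}$ and $\eta^\circ$ agree.

### S2.4. Counting Chains of Mistakes

Call $t$ an *onset* for round $k$ if $\eta^{(k)}_t\ne\eta^\circ_t$ while their windows at time $t$ agree.

If the windows agree and $t\le\tau$, then by Lemma S1(i) the two inputs to $G_n$ differ only by $d^{(k)}_t$. For $k\ge r_0$, (S4) and Assumption 3(b) therefore give
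$$\Pr(t\le\tau,\ t\text{ is an onset for round }k\mid\mathcal F_{t-1})\le Cq_1.\tag{S6}$$

Assume (∗) for rounds $r_0,\dots,r$. Two facts follow.

First, every disagreement in one of these rounds has an onset for that round at the same time or at most $H$ steps earlier. This uses (∗) and the fact that all paths agree at times $t\le0$.

Second, an onset at time $t$ for round $k>r_0$ requires $d^{(k)}_t\ne0$. By (S2), the windows of $\eta^{(k)}$ and $\eta^{(k-1)}$ at time $t$ must then differ. Hence round $k-1$ disagrees with $\eta^\circ$ at some time in $[t-\ell,t-1]$.

If $R>r\ge r_0$, then round $r$ contains a disagreement. The two facts produce times
$$t_{r_0}<t_{r_0+1}<\dots<t_r\le T,\qquad t_k-t_{k-1}\le H+\ell,$$
such that $t_k$ is an onset for round $k$.

There are at most $T(H+\ell)^{r-r_0}$ such sequences. The times are strictly increasing, so (S6) can be applied successively. Therefore, for every $D$,
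$$\Pr(\{R>r\}\cap\mathcal E_0)\le T(H+\ell)^{r-r_0}(Cq_1)^{r-r_0+1}+O(n^{-D}).$$

Since $r_0-1\le1/\{2(\gamma_*-2\epsilon)\}$, we have $q_1^{r-r_0+1}\le n^{1/2-(\gamma_*-3\epsilon)r}$. As $\gamma_*-3\epsilon>\gamma$, the logarithmic factors are absorbed and (4) follows. For $r<r_0$ we have $\gamma r\le1/2$, so (4) is trivial. ∎

## S3. Proof of Proposition 1

**Assumptions 1 and 2.** Given $\omega$, the ability is $N(m,\Sigma)$, with $I\preceq\Sigma^{-1}\preceq C(1+|\omega|)I$ uniformly over $\mathcal N$. Its mean minimizes
$$|\theta|^2/2+\sum_j(\omega_j\psi_j^2/2-\kappa_j\psi_j).$$
Comparison with $\theta=0$ gives $|m|^2\le C(1+|\omega|)$. Choi and Hobert (2013) use a bound on the conditional mean in the same way.

Collect the variables $\bar\omega$ and $\chi$ of one update into vectors. By Lemma 1, the updated state $(\omega',\theta')$ satisfies
$$|\omega'|\le|\bar\omega|,\qquad|\theta'|\le C(1+|\bar\omega|)^{1/2}+|\chi|,\tag{S7}$$
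whatever the previous state. In particular, $e^{|\theta'|}$ has an envelope with all moments finite. This also bounds the expected number of PG proposals at the next update, uniformly over paths in $\mathcal N$.

On a $\delta$-ball of parameters, $|\psi_j|$ varies by at most $C\delta(1+|\theta|)$. Now fix $\omega'$ and the earlier coordinates of $\theta'$, and consider the next coordinate. Its reciprocal standard deviation is bounded by a polynomial in these quantities, and so are the parameter gradients of its mean and log standard deviation. Lemma 1 and (S7) give Assumption 2 with $V=C(1+|\theta|)$.

With positive probability, the right sides of (S7) are below a fixed constant at the first update. On that event $|\psi_j|\le C$ at the second update. Independently and with positive probability, all first proposals of the second update are accepted at $|\psi|=C$. The second state then does not depend on the initial one. This proves Assumption 1.

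**Assumption 3.** Let $\mathbb E_*$ denote expectation under $f_{\eta^*}$. Put $S^*=\mathbb E_*h$ and $g=\nabla_\eta\log f_\eta|_{\eta^*}$. At $\eta^*$, the function $\nu(\cdot)^\top S^*$ has gradient zero and Hessian $-\mathbb E_*gg^\top$. In particular, $\beta_{2k}=\mathbb E_*g_k^2>0$ there.

Let $\Psi(\eta,S)$ maximize $\nu(\cdot)^\top S$ over one coordinate after another, starting from $\eta$. This map is smooth near $(\eta^*,S^*)$ and sends that point to $\eta^*$.

Near that point, the $k$th full conditional has location $\beta_{1k}/\beta_{2k}+O(1/n)$ and scale of exact order $n^{-1/2}$. Its location and log scale are Lipschitz in the inputs, uniformly in $n$. Put $\zeta=C(1+\sum_k\chi_k)$, where $\chi_k$ belongs to the seed of coordinate $k$.

When $\zeta\le n^{1/4}$, no truncation occurs, and (a) follows by induction over the coordinates. For (b), apply Lemma 1(a) to each coordinate in turn, given agreement of the earlier ones, with $\Delta_1\le Cw$ and $\Delta_2\le Cw/\sqrt n$. The exceptional event $\{\zeta>n^{1/4}\}$ has probability at most $C/n$.

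**Assumption 4: smoothness.** Let $P_x$ be the examinee kernel, acting on functions of $(y,z)$, and let $P=P_{\eta^*}$. Define
$$\|\varphi\|=\sup\frac{|\varphi(y,z)|}{(1+|\omega|)e^{|\theta|}},$$
so that $\|h\|<\infty$. Let $[\varphi]$ be the distance in this norm from $\varphi$ to the functions of $y$ alone.

By (S7), $\sup|P_x\varphi|\le C\|\varphi\|$. Coupling through Assumption 1 then gives, for some $\rho<1$,
$$[P_{x_k}\cdots P_{x_1}\varphi]\le C\rho^k[\varphi].$$

The parameter derivatives of the log transition density are bounded by polynomials in $|\theta|,|\theta'|,|\omega'|$. The derivatives of $P_x$ also annihilate functions of $y$. Hence $\|\partial^aP_x\varphi\|\le C[\varphi]$ for derivatives of every fixed order $a\ge1$.

Since $\mu(\bar x)=\mathbb E(P_{\bar x_\ell}\cdots P_{\bar x_1}h)(y,z^0)$, it follows that $|\partial_u\partial_v\mu|\le C\rho^{\max(u,v)}$. Put $M_u=\mathbb E_*[\dot PP^{u-1}h]$, where $\dot P$ is the derivative of $P_x$ at $\eta^*$. Then $|M_u|\le C\rho^u$.

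Because $P$ preserves $f_{\eta^*}$, at the constant window $\eta^*$ we have $|\mu-S^*|\le C\rho^\ell$ and $|\partial_u\mu-M_u|\le C\rho^{\ell-u}\rho^u$. Summing the second-derivative bounds over $v$ and slightly enlarging $\rho$ gives the required estimate on $\partial_u\mu$.

**Assumption 4: stability.** Work in complex $L^2(f_{\eta^*})$. Let $\Pi_0,\Pi_1,\Pi_2$ be conditional expectation given $y$, $(y,\theta)$ and $(y,\omega)$, respectively. Then $P=\Pi_1\Pi_2$, and its adjoint is $P^\dagger=\Pi_2\Pi_1$.

The operator $P^u-\Pi_0$ has norm at most $C\rho^u$ on $L^\infty$ and at most 2 on $L^1$. By the Riesz–Thorin theorem, it and its adjoint have norm at most $C\rho^{u/2}$ on $L^2$.

Differentiating the invariance of $f_x$ under $P_x$ gives $\mathbb E_*\dot P\varphi=\mathbb E_*[(\varphi-P\varphi)g^\top]$. Hence
$$M_u=\mathbb E_*\big[h\,\{(P^\dagger)^{u-1}(1-P^\dagger)g\}^\top\big].$$

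Suppose $x\in\mathbb C^p$ satisfies $x=\sum_uA_u\lambda^{-u}x$ with $|\lambda|\ge1$. Define
$$\phi=\sum_{u\ge1}\lambda^{-u}(P^\dagger)^{u-1}(1-P^\dagger)g^\top x,\qquad v=\phi-g^\top x.$$
The series converges in $L^2$, and
$$\Pi_0\phi=0,\qquad\lambda\phi-g^\top x=P^\dagger v,\qquad\lambda x=\Psi_\eta x+\Psi_S\mathbb E_*[h\lambda\phi].$$

Let $x^{(k)}$ be $x$ with its first $k$ coordinates multiplied by $\lambda$, and put $v_k=\lambda\phi-g^\top x^{(k)}$. Then $v_0=P^\dagger v$ and $v_p=\lambda v$.

The $k$th step of $\Psi$ solves $\partial_k\nu(\eta)^\top S=0$. Its linearization is $\mathbb E_*[g_kv_k]=0$. Since $v_k-v_{k-1}$ is a multiple of $g_k$, the vector $v_k$ is the orthogonal projection of $v_{k-1}$ onto $g_k^\perp$.

Thus $\lambda v$ is obtained from $v$ by $p+2$ orthogonal projections. As $|\lambda|\ge1$, none of them can reduce the norm, so each of them fixes $v$. From $P^\dagger v=v$ we get $v=\Pi_0v=-(\Pi_0g)^\top x$. By Fisher's identity, $\Pi_0g$ is the marginal score. Therefore $0=\mathbb E_*[gv]=-\mathcal Ix$, and $x=0$. This proves (3).

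**The 2PL model with $J\ge3$.** We use one observation twice. Let $\Lambda_j(\theta)$ be bounded and strictly increasing. Let each $\varphi_j(\theta)$ be integrable with mean zero, and either vanish or change sign exactly once. Suppose that
$$\mathbb E[\varphi_j\Lambda_k]+\mathbb E[\varphi_k\Lambda_j]=0\qquad\text{for all }j\ne k.\tag{S8}$$

Then every $\varphi_j$ vanishes. To see this, subtract from $\Lambda_k$ its value at the crossing point of $\varphi_j$. This shows that $\mathbb E[\varphi_j\Lambda_k]$ is positive for an upward crossing and negative for a downward one. By (S8), if one $\varphi_j$ is nonzero then all are, and every two cross in opposite directions. That is impossible for three indices.

Let $\Lambda_j^*$ be the true response curves. Along a null direction of $\mathcal I$, the probabilities $\mathbb E\Lambda_j$ and $\mathbb E\Lambda_j\Lambda_k$ have derivative zero. The curves have derivatives
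$$\varphi_j=\Lambda_j^*(1-\Lambda_j^*)\{\dot a_j(\theta-b^*_j)-a^*_j\dot b_j\}.$$
These satisfy the hypotheses above with $\Lambda_j=\Lambda_j^*$. So they vanish, and the direction is zero.

Finally, suppose $\mathbf p_{\eta_k}\to\mathbf p_{\eta^*}$. Along a subsequence of any given subsequence, each response curve converges almost everywhere to a limit $\Lambda_j'$. This limit is a logistic curve, a constant or a unit step, and it has the same mean as $\Lambda_j^*$. Thus $\varphi_j=\Lambda_j'-\Lambda_j^*$ vanishes or changes sign once.

Equality of the pairwise probabilities is (S8) with $\Lambda_j=(\Lambda_j'+\Lambda_j^*)/2$. Hence $\Lambda_j'=\Lambda_j^*$ for all $j$, and $\eta_k\to\eta^*$. ∎

## S4. Proof of Theorem 3

The observed pattern frequencies $\hat{\mathbf p}$ lie within $n^{-1/4}$ of $\mathbf p_{\eta^*}$ with overwhelming probability. The marginal posterior of $\eta$ is proportional to the prior times $\exp\{-n\,\mathrm{KL}(\hat{\mathbf p}\,\|\,\mathbf p_\eta)\}$.

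By separation and Pinsker's inequality, the divergence exceeds some $c>0$ outside $B(\eta^*,\delta_*)$. It is below $c/2$ on a smaller fixed ball about $\eta^*$. The posterior mass outside $B(\eta^*,\delta_*)$ is therefore at most $Ce^{-cn/2}$.

Construct a second full-data chain $x'$ with the same seeds. Draw its starting parameter and its latent variables at time $-\ell$ from $\pi_n$, independently of the seeds given the data. The warm-up and the sweeps preserve $\pi_n$, so this chain is stationary. With overwhelming probability it starts in $B(\eta^*,\delta_*)$. We condition on its starting state as well. By Lemma S1(i), its statistic is the same function of the window as before.

The induction in Section S2.2, with zero defects, keeps $x'$ and $\eta^\circ$ in $B(\eta^*,\delta_0)$ before $\tau$. Lemma S2 and (S3) then give
$$|\eta^\circ_u-x'_u|\le C(\rho_1^u+n^{\epsilon-1/2})\le Cn^{\epsilon-1/2}\qquad\text{for }\ell<u<\tau.$$

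Apply Lemma S3 to $\ell$ successive blocks, starting at time $2\ell$. With overwhelming probability, the two item paths agree at $\ell$ consecutive times by time $2\ell+H$. By Lemma S1(i), their complete states agree at the next time, and hence at all later times.

Since $2\ell+H<3\ell^2$, the full-data state at time $t$ equals a draw from $\pi_n$, apart from an event whose intersection with $\mathcal E_0$ has probability $O(n^{-D})$ for every $D$. On $\{R\le r\}$, that state is $X^{(r)}_t$. The coupling inequality, Proposition 1 and Theorem 2 complete the proof. ∎
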